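\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\NN{\mathbb N}
\def\QQ{\mathbb Q}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\<#1>{\langle#1\rangle}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}

\title[Polynomial witnesses for statements about operators]{Polynomial witnesses for existence statements about operators on $\ell^p$ and on nuclear Fr\'echet spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solvability of operator equations under given assumptions can be proved by finding elements of a prescribed form in the noncommutative polynomial ideal of the assumptions. We show that, in two analytic settings, every true statement has such a proof. For bounded operators on $\ell^p$ with any fixed $p\neq2$, this holds for systems of linear equations, provided that the assumptions and the equations are homogeneous and have rational coefficients. The corresponding assertion for $p=2$ is false. The proof rests on realizing every finite-dimensional directed $\QQ$-algebra as a bimodule summand of an incidence algebra. For statements that hold on all nuclear Fr\'echet spaces, neither linearity, homogeneity nor rationality is needed, and the assumptions may include kernel inclusions. The latter result has a version with adjoints, modulo the ideal of all identities that the assumptions imply on inner product spaces.
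\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many theorems about linear operators assert that some equations are solvable whenever their coefficients satisfy certain identities. Typical conclusions are $A=BY$, $AYB=C$ and $P=Y^*Y$ with an unknown operator $Y$. Hofstadler, Raab and Regensburger \cite{HRR} showed how to prove such statements by computer. They generate an ideal of the free algebra from the assumptions and search it for an element such as $aqb-c$. We call the polynomial $q$ a \emph{witness}. In this paper, we study whether a true statement must have a witness at all.

If truth is taken to mean truth in all preadditive semicategories, then ideal membership gives a complete proof method, by the later work \cite{HRR2}, which builds on \cite{RRH} and on Herbrand's theorem. For actual operators the question is different. An algebra of operators contains far more than the polynomials in the given operators, and any of its elements may serve as a solution. Consider the statement
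\begin{equation}\label{eq:hilbert}
AB=0\quad\Longrightarrow\quad\text{there exists $Y$ with $AY=A$ and $YB=0$.}
\end{equation}
It is true for bounded operators on a Hilbert space, where we can take the orthogonal projection onto $(\ker A)^\perp$. It has no witness, since the constant term of a witness would have to be both $1$ and $0$.

Our first result says that, for statements of this kind, $\ell^2$ is the only exception among the spaces $\ell^p$. The terms used in it are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:lp}
Let $E$ be a Banach space that contains a complemented copy of $c_0$ or of $\ell^p$, where $1\le p\le\infty$ and $p\neq2$. A linear homogeneous existence statement with rational coefficients, whose assumptions are identities, holds for the bounded operators on $E$ if and only if it has a witness.
\end{theorem}

The theorem applies, for example, to $\ell^p$ and $L^p[0,1]$ for $p\ne2$, and to $C[0,1]$. There may be any number of equations and unknowns, and each unknown may occur in many two-sided terms. Consequently, the truth of such a statement on $E$ is decidable, and a statement that is true on one of these spaces is true in every $\QQ$-algebra. Homogeneity can be dropped if the given operators form a quiver without oriented cycles, see Corollary~\ref{cor:acyclic}.

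For bounded operators, some restriction on the statements is unavoidable, see Remark~\ref{rem:sharp}. Our second result shows that none is needed for continuous operators on nuclear Fr\'echet spaces. This class contains $C^\infty(\RR)$, the Schwartz space and their closed subspaces. Here the assumptions may also include kernel inclusions, and in particular injectivity. They enter the ideal through the cancellation step used in \cite{HRR}.

\begin{theorem}\label{thm:nuclear}
\leavevmode
\begin{enumerate}
\item An existence statement holds on all nuclear Fr\'echet spaces if and only if it has a witness.
\item An existence statement with adjoints holds on all nuclear Fr\'echet spaces with a continuous inner product if and only if it has a witness modulo the ideal of all identities that its assumptions imply on inner product spaces.
\end{enumerate}
In both cases, it suffices that the statement holds on one particular space, which depends only on the assumptions.
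\end{theorem}

The equations in Theorem~\ref{thm:nuclear} may be nonlinear. In particular, the second part covers the factorization $P=Y^*Y$.

To prove the theorems, we have to find operators that satisfy the assumptions and for which no unexpected equation becomes solvable. The closest earlier results known to us construct objects with few endomorphisms. These include abelian groups \cite{Corner}, vector spaces with distinguished subspaces \cite{Brenner}, and Banach spaces \cite{GM}. More recently, all finite-dimensional unital Banach algebras were realized as Calkin algebras \cite{LS}, and a non-normable Fr\'echet space was constructed on which every operator is a scalar plus a bounded operator \cite{Fre}. Our proof of Theorem~\ref{thm:nuclear} belongs to this tradition. It combines distinguished subspaces with widely separated weights, which are familiar from the nuclear spaces without a basis in \cite{ZM}.

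In Theorem~\ref{thm:lp}, however, the space is prescribed and has many operators, so the obstruction has to come from the given operators alone. The main step is algebraic. In Section~\ref{sec:incidence}, we show that every directed $\QQ$-algebra is a bimodule summand of the incidence algebra of a finite poset. In Section~\ref{sec:lp}, we pass from incidence algebras to $\ell^p$. We also show there that the single equation $AYB=C$, which is the main example in \cite{HRR}, behaves well even on Hilbert spaces when the statement is homogeneous and has no adjoints. Section~\ref{sec:nuclear} contains the proof of Theorem~\ref{thm:nuclear} and is independent of Sections~\ref{sec:incidence} and~\ref{sec:lp}.

\section{Preliminaries and notation}\label{sec:prelim}

Algebras are associative and have a unit element, which homomorphisms preserve. Operators act on complex spaces. We write $L(E)$ for the algebra of continuous linear operators on a Banach or Fr\'echet space $E$. Let $X$ and $Y$ be disjoint finite sets of indeterminates. They represent the given and the unknown operators, respectively.

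\begin{definition}
An \emph{existence statement} consists of a finite set $F\subseteq\CC\<X>$, a finite set $\Sigma$ of pairs of elements of $\CC\<X>$, and a finite set $G\subseteq\CC\<X,Y>$. Its \emph{assumptions} are
\[
f=0\ \text{ for } f\in F,\qquad \ker a\subseteq\ker b\ \text{ for }(a,b)\in\Sigma .
\]
It \emph{holds on $E$} if every assignment $X\to L(E)$ that satisfies the assumptions extends to an assignment $X\cup Y\to L(E)$ under which all $g\in G$ vanish.

The \emph{ideal of the assumptions} is the smallest ideal $I\supseteq F$ of $\CC\<X>$ such that $ar\in I$ implies $br\in I$ for all $(a,b)\in\Sigma$ and $r\in\CC\<X>$. A \emph{witness} is a tuple $q\in\CC\<X>^Y$ with $g(X,q)\in I$ for all $g\in G$.
\end{definition}

If $\Sigma=\emptyset$, we say that the assumptions are identities. In this case $I=(F)$. The pair $(a,1)$ expresses that $a$ is injective. For operators that satisfy the assumptions, the polynomials vanishing on them form an ideal with the closure property above. Hence a statement with a witness holds on every space, and only the converse implications in our theorems require a proof.

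A statement is \emph{linear} if every monomial appearing in $G$ contains at most one occurrence of an element of $Y$. It is \emph{homogeneous} if the elements of $X$ can be given positive integer degrees, and those of $Y$ arbitrary integer degrees, such that all elements of $F\cup G$ are homogeneous.

In a statement \emph{with adjoints}, $X$ and $Y$ are replaced by $X\cup X^*$ and $Y\cup Y^*$. The space $E$ carries a continuous inner product, and $x^*$ and $y^*$ have to be assigned elements of $L(E)$ that are adjoint to those assigned to $x$ and $y$. In place of $I$ we use the ideal $I_*$ of all polynomials that vanish on every tuple of adjointable linear maps on an inner product space that satisfies the assumptions. It is closed under the involution, has the same closure property as $I$, and may be larger than $I$. A witness is then a tuple $q$ with $g(X,X^*,q,q^*)\in I_*$ for all $g\in G$.

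Solutions of linear equations will be transported by the following maps.

\begin{definition}
An algebra homomorphism $\rho\colon R\to S$ is \emph{split} if there is a linear map $\Phi\colon S\to R$ with $\Phi(1)=1$ and $\Phi(\rho(a)s\rho(b))=a\Phi(s)b$ for all $a,b\in R$ and $s\in S$.
\end{definition}

If a system of linear equations with two-sided coefficients in $R$ has a solution in $S$, then applying $\Phi$ gives a solution in $R$. Compositions and scalar extensions of split homomorphisms are split. A split homomorphism also remains split if $S$ is replaced by a subalgebra that contains $\rho(R)$.

We need two facts about nuclear spaces, see \cite[Chapter~28]{MV}. First, countable products and closed subspaces of nuclear Fr\'echet spaces are nuclear Fr\'echet spaces. Second, let $0<a_0(i)\le a_1(i)\le\cdots$ be weights on a countable set. The sequence space defined by the norms $\sum_i|u_i|a_k(i)$ is a nuclear Fr\'echet space if $\sum_i a_k(i)/a_{k+1}(i)<\infty$ for all $k$. We also use the following growth estimate.

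\begin{lemma}\label{lem:loj}
If a real polynomial $\Theta$ is positive on $\RR^n$, then there are $c,N>0$ such that $\Theta(y)\ge c(1+\|y\|)^{-N}$ for all $y\in\RR^n$.
\end{lemma}

\begin{proof}
The function $1/\Theta$ is continuous and semialgebraic on $\RR^n$. It is therefore polynomially bounded by \cite[Proposition~2.6.2]{BCR}.
\end{proof}

\section{Incidence algebras}\label{sec:incidence}

We call a finite-dimensional $\QQ$-algebra $R$ \emph{directed} if it has nonzero orthogonal idempotents $e_1,\dots,e_n$ with sum $1$ such that $e_iRe_i=\QQ e_i$ for all $i$ and $e_jRe_i=0$ for $j<i$. The \emph{incidence algebra} $\QQ\Pi$ of a finite poset $\Pi$ consists of the rational matrices $(t_{s's})_{s',s\in\Pi}$ with $t_{s's}=0$ unless $s\le s'$. The main result of this section is the following.

\begin{theorem}\label{thm:incidence}
For every directed $\QQ$-algebra $R$, there are a finite poset $\Pi$ and a split homomorphism $R\to\QQ\Pi$ that sends each $e_i$ to a diagonal matrix.
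\end{theorem}

The proof passes through category algebras. We call a finite category $\mathcal C$ \emph{directed} if its objects are linearly ordered and every morphism other than an identity goes from a smaller to a strictly larger object. The algebra $\QQ\mathcal C$ has the morphisms as a basis. The product of two morphisms is their composite if this is defined, and zero otherwise. We first construct a split homomorphism $R\to\QQ\mathcal C$, and then a split homomorphism $\QQ\mathcal C\to\QQ\Pi$.

Let $\mathcal P$ be a skeleton of the category of finitely generated projective right $R$-modules. Let $\mathcal F$ be the abelian category of all contravariant functors from $\mathcal P$ to $\QQ$-vector spaces. These functors need not be additive, and their tensor products are formed pointwise. For $U\in\mathcal P$, we put
\[
h_U=\Hom_R(-,U),\qquad L_U=\QQ[\Hom_R(-,U)],
\]
where $\QQ[S]$ is the vector space with basis $S$. By Yoneda's lemma, $\Hom(L_U,D)=D(U)$ for $D\in\mathcal F$, so the functors $L_U$ are projective generators of $\mathcal F$. Evaluating formal linear combinations gives an epimorphism $L_U\to h_U$.

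The zero morphisms give a decomposition $L_U=L_0\oplus\overline L_U$, where $L_0$ is the constant functor $\QQ$. Since $L_{U\oplus V}=L_U\otimes L_V$, we obtain
\begin{equation}\label{eq:cross}
L_{U\oplus V}=L_0\oplus\overline L_U\oplus\overline L_V\oplus(\overline L_U\otimes\overline L_V).
\end{equation}
We call $L_0$ and the functors $\overline L_U\otimes\overline L_V$ \emph{null projectives}. A functor is additive if and only if it preserves finite direct sums. By \eqref{eq:cross}, this is the case if and only if every morphism from a null projective to it is zero.

Let $\mathcal K$ be the class of all $D\in\mathcal F$ such that $\Ext^k_{\mathcal F}(D,A)=0$ for all $k\ge0$ and all additive $A\in\mathcal F$. It contains the null projectives and is closed under direct sums and direct summands. If two terms of a short exact sequence lie in $\mathcal K$, then so does the third.

The second part of the next lemma is a form of the known fact that Mac~Lane cohomology and Hochschild cohomology agree for $\QQ$-algebras. See \cite{JP} for the description of the former by functor categories. We include a proof, which starts with Pirashvili's vanishing argument for tensor products \cite{Pir}.

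\begin{lemma}\label{lem:functor}
\leavevmode
\begin{enumerate}
\item Every $D\in\mathcal K$ is a quotient of a direct sum of null projectives.
\item The kernel of $L_U\to h_U$ lies in $\mathcal K$ for all $U\in\mathcal P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), let $D'\subseteq D$ be the sum of the images of all morphisms from null projectives. By projectivity, every morphism from a null projective to $D/D'$ is zero. Hence $D/D'$ is additive. Since $D\in\mathcal K$, it is zero.

For (2), we call a functor $D$ reduced if $D(0)=0$. A reduced functor has a resolution by direct sums of functors $\overline L_V$. The tensor product of two reduced functors therefore has a resolution by direct sums of null projectives, and so it lies in $\mathcal K$.

For $V\in\mathcal P$, consider the normalized bar complex of the abelian group $h_U(V)$ with rational coefficients. It is natural in $V$, so it defines a complex $B_\bullet$ in $\mathcal F$ with $B_m\cong\overline L_U^{\otimes m}$. The $m$-th rational homology of an abelian group $\Gamma$ is naturally isomorphic to $\bigwedge^m(\Gamma\otimes_{\mathbb Z}\QQ)$, see \cite[Theorem~V.6.4]{Brown}. As $h_U(V)$ is a $\QQ$-vector space, we get $H_m(B_\bullet)\cong\bigwedge^m h_U$, which is a direct summand of $h_U^{\otimes m}$. Thus $B_m$ and $H_m(B_\bullet)$ lie in $\mathcal K$ for $m\ge2$.

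Let $Z_m$ and $D_m$ be the cycles and the boundaries in $B_m$. For $m\ge2$, the exact sequences
\[
0\to Z_m\to B_m\to D_{m-1}\to0,\qquad 0\to D_m\to Z_m\to H_m(B_\bullet)\to0
\]
give $\Ext^k(D_{m-1},A)\cong\Ext^{k-1}(D_m,A)$ for all additive $A$ and all $k\geq0$, where $\Ext^{-1}=0$. Iterating shows that $D_1\in\mathcal K$. Finally, $B_1/D_1=H_1(B_\bullet)=h_U$, so the kernel of $L_U\to h_U$ is $L_0\oplus D_1$.
\end{proof}

We write $h_i$ and $L_i$ for the functors that belong to $U=e_iR$. By Yoneda's lemma, the endomorphism algebra of $h=h_1\oplus\dots\oplus h_n$ is $R$. We now lift the action of $R$ on $h$ to a projective functor. The induction follows the pattern of Reedy's construction of fibrations of diagrams.

\begin{lemma}\label{lem:lift}
There are finite direct sums $C_i$ of null projectives and an action of $R$ on $P=\bigoplus_iP_i$, where $P_i=L_i\oplus C_i$, such that $e_i$ acts as the projection onto $P_i$ and the canonical epimorphism $\varepsilon\colon P\to h$ is $R$-linear.
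\end{lemma}

\begin{proof}
At first, we allow infinite sums $C_i$. Let $f_i=e_i+\dots+e_n$ and $R_i=f_iRf_i$, with $f_{n+1}=0$. We use descending induction on $i$ to construct $P_{\ge i}=\bigoplus_{j\ge i}P_j$ with an action of $R_i$ such that $P_{\ge i}\to h_{\ge i}$ is $R_i$-linear and its kernel $N_{\ge i}$ has the following property:
\begin{equation}\label{eq:inj}
N_{\ge i}(V)\text{ is an injective left $R_i$-module for every }V\in\mathcal P.
\end{equation}
By Lemma~\ref{lem:functor}, the components $N_j=\ker(L_j\to h_j)\oplus C_j$ of this kernel lie in $\mathcal K$ for any choice of $C_j$.

There is nothing to do for $i=n+1$. Suppose that $P_{>i}$ has been constructed. Put $M=f_{i+1}Re_i$, and abbreviate $\Hom_{R_{i+1}}(M,-)$ by $[M,-]$. A left $R_i$-module is the same as a left $R_{i+1}$-module $W$ together with a vector space $W_i$ and a linear map $W_i\to[M,W]$. By \eqref{eq:inj}, we have an exact sequence
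\[
0\to[M,N_{>i}]\to[M,P_{>i}]\to[M,h_{>i}]\to0
\]
in $\mathcal F$. Since $R_{i+1}$ is directed, $M$ has a finite resolution by finite direct sums of modules $R_{i+1}e_j$. Applying the exact functor $\Hom_{R_{i+1}}(-,N_{>i})$ gives a finite exact sequence that starts with $[M,N_{>i}]$ and whose other terms are finite direct sums of functors $N_j$. Hence $[M,N_{>i}]\in\mathcal K$. By Lemma~\ref{lem:functor}, there is an epimorphism $C_i\to[M,N_{>i}]$ from a direct sum of null projectives.

Since $L_i$ is projective, the composite $L_i\to h_i\to[M,h_{>i}]$ lifts to $[M,P_{>i}]$. Together, the two maps give a morphism $P_i=L_i\oplus C_i\to[M,P_{>i}]$. This defines an action of $R_i$ on $P_{\ge i}$ for which the map to $h_{\ge i}$ is $R_i$-linear.

The induced map $N_i\to[M,N_{>i}]$ is surjective. Therefore $N_{\ge i}(V)$ is the direct sum of a module supported at $i$ and of the module given by $W=N_{>i}(V)$ and $W_i=[M,W]$. The first summand is injective because $e_iR_i=\QQ e_i$. The second is the image of the injective module $W$ under the right adjoint of the exact restriction functor to $R_{i+1}$, so it is injective as well. This proves \eqref{eq:inj} and completes the induction.

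It remains to make the sums finite. Every null projective is a summand of some $L_U$, so a morphism from it to a direct sum has its image in a finite subsum. For $j=1,\dots,n$ in turn, we replace $C_j$ by a finite subsum such that $P_j$ still contains the images of the already reduced $P_i$, for $i<j$, under a basis of $e_jRe_i$. The result is an $R$-invariant subfunctor with the required properties.
\end{proof}

\begin{proposition}\label{prop:category}
There are a finite directed category $\mathcal C$ and a split homomorphism $R\to\QQ\mathcal C$ that sends each $e_i$ to a sum of identity morphisms.
\end{proposition}

\begin{proof}
Let $P$ be as in Lemma~\ref{lem:lift}. Since $\ker\varepsilon\in\mathcal K$, we have $\Hom(\ker\varepsilon,h)=0$. Hence every endomorphism of $P$ induces an endomorphism of $h$. This gives an algebra homomorphism $\End(P)\to\End(h)=R$ that is a left inverse of the action.

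By \eqref{eq:cross}, there are functors $Q_i$ such that $P_i\oplus Q_i=\bigoplus_{s\in S_i}L_{U_s}$, with disjoint finite index sets $S_i$. On $Q=\bigoplus_iQ_i$, let $e_i$ act as the projection onto $Q_i$, and let $e_jRe_i$ act as zero for $j>i$. Compression to $P$, followed by the homomorphism above, splits
\[
R\to\End(P\oplus Q)=\bigoplus_{s,t}\QQ[\Hom_R(U_s,U_t)].
\]

Choose bases of the spaces $e_jRe_i$ with $j>i$. Their images involve only finitely many maps $U_s\to U_t$, each with $s\in S_i$ and $t\in S_j$ for some $i<j$. Let $\mathcal C$ be the category with object set $\bigcup_iS_i$ that is generated by these maps, regarded as morphisms from $s$ to $t$. It is finite and directed, and $\QQ\mathcal C$ is a subalgebra of $\End(P\oplus Q)$ that contains the image of $R$.
\end{proof}

The second step is combinatorial.

\begin{proposition}\label{prop:poset}
For every finite directed category $\mathcal C$, there are a finite poset $\Pi$ and a finite group acting on it such that $\QQ\mathcal C$ is isomorphic to the algebra of invariants in $\QQ\Pi$. Identity morphisms correspond to diagonal matrices.
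\end{proposition}

\begin{proof}
For an object $v$, let $T(v)$ be the set of all morphisms with target $v$. Choose positive integers $k_v$ with $k_{v'}\ge|T(v)|k_v$ for $v<v'$, and a finite set $\Omega$ with $|\Omega|\ge|T(v)|k_v$ for all $v$. Let $\Pi_v$ be the set of families $S=(S_x)_{x\in T(v)}$ of pairwise disjoint subsets of $\Omega$ of size $k_v$. For $c\colon v\to v'$, put
\[
O_c=\{(S',S)\in\Pi_{v'}\times\Pi_v\mid S_x\subseteq S'_{cx}\text{ for all }x\in T(v)\}.
\]
These sets are nonempty by the choice of the sizes. They are pairwise disjoint, as one sees by taking $x=1_v$. The set $O_{1_v}$ is the diagonal of $\Pi_v$. Furthermore, $(S'',S')\in O_{c'}$ and $(S',S)\in O_c$ imply $(S'',S)\in O_{c'c}$. We therefore obtain a partial order on $\Pi=\bigsqcup_v\Pi_v$ by setting $S\le S'$ if $(S',S)\in O_c$ for some $c$.

The symmetric group of $\Omega$ acts transitively on each $\Pi_v$. It also acts transitively on each $O_c$. Indeed, a pair in $O_c$ is the same as a partition of $\Omega$ into the sets $S_x$, the sets $S'_y\setminus\bigcup_{cx=y}S_x$ and a remainder, and the sizes of these parts depend only on $c$.

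Let $K_c\in\QQ\Pi$ be the matrix that is constant on $O_c$ and zero elsewhere, normalized so that the columns indexed by $\Pi_v$ have sum $1$. The matrices $K_c$ form a basis of the invariants. If $c'c$ is defined, then $K_{c'}K_c$ is invariant, is supported on $O_{c'c}$, and has column sums $1$ on $\Pi_v$. So it equals $K_{c'c}$. If $c'c$ is not defined, then $K_{c'}K_c=0$. Hence $c\mapsto K_c$ is the required isomorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incidence}]
Averaging over the group splits the embedding $\QQ\mathcal C\to\QQ\Pi$ of Proposition~\ref{prop:poset}. We compose it with the homomorphism of Proposition~\ref{prop:category}.
\end{proof}

\section{Bounded operators}\label{sec:lp}

In this section, $E_0$ denotes $c_0$ or $\ell^p$ with $1\le p\le\infty$ and $p\ne2$. For $c_0$, we put $p=\infty$. The next proposition is the only place where $p\neq2$ is used. The use of Hadamard matrices to obstruct operators on $\ell^p$ goes back to Sobczyk \cite{Sob}, and averaging over a group of isometries is the technique of \cite{Rudin}.

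\begin{proposition}\label{prop:lp}
For every finite poset $\Pi$, there is a split homomorphism from the complex incidence algebra $\CC\Pi$ to $L(E_0)$. It sends each nonzero diagonal idempotent to a projection whose range is isometric to $E_0$.
\end{proposition}

\begin{proof}
All matrix norms in this proof are operator norms with respect to the $\ell^p$-norm. They satisfy $\|A\otimes B\|=\|A\|\,\|B\|$. Put
\[
H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\sigma_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
Evaluating $H$ at $(1,0)$ and $(1,1)$ shows that $\|H\|\ge\max(2^{1/p},2^{1-1/p})>\sqrt2$. Since $H^{-1}=H/2$, we have $\kappa=\|H\|\,\|H^{-1}\|>1$.

Fix $m\ge1$ and let $u=(H/\|H\|)^{\otimes m}$, so that $\|u\|=1$ and $\|u^{-1}\|=\kappa^m$. Let $Z$ be the tensor product of one copy of $\CC^{2^m}$ for each element of $\Pi$. For $s\in\Pi$, let $u_s$ act on $Z$ as $u$ in the factors indexed by elements $\le s$, and as the identity in the other factors. Then
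\begin{equation}\label{eq:gap}
\|u_{s'}u_s^{-1}\|=1\ \text{ if }s\le s',\qquad\|u_{s'}u_s^{-1}\|\ge\kappa^m\ \text{ otherwise.}
\end{equation}
Let $E_m=\CC^\Pi\otimes Z$ with the $\ell^p$-norm, and let $U$ be the block diagonal operator on $E_m$ with blocks $u_s$. For an arbitrary $\Pi\times\Pi$ matrix $t$, we put $\rho_m(t)=U(t\otimes1)U^{-1}$. The blocks of this operator are $t_{s's}u_{s'}u_s^{-1}$. For $t\in\CC\Pi$, its norm is bounded independently of $m$.

Consider $Z$ as a tensor power of $\CC^2$. Let $\mathcal G$ be the finite group generated by the operators that act as $\sigma_1$ or $\sigma_2$ in one factor. It consists of signed permutation matrices and spans $\End(Z)$. It is normalized by every $u_s$, because conjugation by $H$ interchanges $\sigma_1$ and $\sigma_2$. Thus $U(1\otimes\mathcal G)U^{-1}$ is a group of isometries of $E_m$ whose commutant is the image of $\rho_m$. The average of the conjugates of $T\in L(E_m)$ under this group therefore has the form $\rho_m(\Phi_m(T))$ and has norm at most $\|T\|$. The map $\Phi_m$ splits $\rho_m$. By \eqref{eq:gap},
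\begin{equation}\label{eq:entries}
|\Phi_m(T)_{s's}|\le\|T\|\ \text{ if }s\le s',\qquad|\Phi_m(T)_{s's}|\le\kappa^{-m}\|T\|\ \text{ otherwise.}
\end{equation}

We identify $E_0$ with the $\ell^p$-sum, or the $c_0$-sum, of the spaces $E_m$ for $m\ge1$, and put $\rho(t)=\bigoplus_m\rho_m(t)$ for $t\in\CC\Pi$. For $T\in L(E_0)$, let $T_m$ be its compression to $E_m$, and let $\Phi(T)$ be the limit of $\Phi_m(T_m)$ along a fixed free ultrafilter. By \eqref{eq:entries}, this limit exists and lies in $\CC\Pi$. Hence $\Phi$ splits $\rho$. A nonzero diagonal idempotent is sent to a coordinate projection of infinite rank.
\end{proof}

Combined with Theorem~\ref{thm:incidence}, this already settles statements on acyclic quivers. The unknown operators may go in any direction.

\begin{corollary}\label{cor:acyclic}
Let $E$ be as in Theorem~\ref{thm:lp}. Let $Q$ be a finite quiver without oriented cycles, and let $F$ be a finite set of rational linear combinations of parallel paths of positive length. Consider a finite system of linear equations with two-sided coefficients in the path algebra $\QQ Q$, in which each unknown has a prescribed source and target. It has a bounded solution for every bounded representation of $Q$ that has $E$ at each vertex and satisfies $F$ if and only if it has a solution in $\QQ Q/(F)$.
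\end{corollary}

\begin{proof}
The algebra $R=\QQ Q/(F)$ is directed. Theorem~\ref{thm:incidence} and Proposition~\ref{prop:lp} give a split homomorphism $\CC\otimes R\to L(E_0)$, which defines a representation with a copy of $E_0$ at each vertex. Write $E\cong E_0\oplus E'$ and let all arrows act as zero on $E'$. A solution for the resulting representation compresses to a solution in $L(E_0)$, which yields one in $\CC\otimes R$. Applying a $\QQ$-linear projection $\CC\to\QQ$ gives a solution in $R$. The converse is clear.
\end{proof}

To treat homogeneous statements, we reduce graded algebras to directed ones.

\begin{lemma}\label{lem:graded}
Let $R=\bigoplus_{d\ge0}R_d$ be a graded $\QQ$-algebra with finite-dimensional components and $R_0=\QQ$, and let $D\ge1$. There are a directed algebra $R'$, a homomorphism $R\to R'$ and an $R$-bimodule map $\theta\colon R'\to R/R_{>D}$ with $\theta(1)=1$.
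\end{lemma}

\begin{proof}
Let $\Gamma$ be the quiver $0\to1\to\dots\to2D+2$ with one additional arrow $D\to D+2$. It has two paths from $0$ to $2D+2$, a longer one $\lambda_1$ and a shorter one $\lambda_2$. For a path $\gamma$, let $\mu_i(\gamma)$ be $1$ if $\gamma$ is a subpath of $\lambda_i$, and $0$ otherwise. We extend $\mu=\mu_1-\mu_2$ linearly to $\QQ\Gamma$. Since $\lambda_1$ has one more vertex than $\lambda_2$, we have $\mu(1)=1$.

Let $z$ be the sum of all arrows. A subpath of $\lambda_i$ has exactly one continuation by an arrow within $\lambda_i$, unless it is a final segment, in which case it has none. The paths $\lambda_1$ and $\lambda_2$ have the same final segments of length at most $D$. The same holds for initial segments. Hence
\begin{equation}\label{eq:mu}
\mu(z\gamma)=\mu(\gamma)=\mu(\gamma z)
\end{equation}
for all paths $\gamma$ of length less than $D$.

Let $R'=\bigoplus_dR_d\otimes(\QQ\Gamma)_d$, where $\QQ\Gamma$ is graded by length. This algebra is directed, and $r\mapsto r\otimes z^d$ for $r\in R_d$ defines a homomorphism $R\to R'$. By \eqref{eq:mu}, the map $\theta(r\otimes\gamma)=\mu(\gamma)r+R_{>D}$ has the required properties.
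\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Suppose that the statement holds on $E\cong E_0\oplus E'$. If $F$ contains a nonzero constant, then every tuple is a witness. Otherwise, we apply Lemma~\ref{lem:graded} to $R=\QQ\<X>/(F)$, with $D$ at least the degree of every element of $G$. By Theorem~\ref{thm:incidence} and Proposition~\ref{prop:lp}, there is a split homomorphism $\CC\otimes R'\to L(E_0)$. The images of the elements of $X$, extended by zero on $E'$, satisfy the assumptions.

Hence $G$ has a solution in $L(E)$. As in the proof of Corollary~\ref{cor:acyclic}, we obtain solutions in $L(E_0)$, in $\CC\otimes R'$ and in $R'$. Applying $\theta$ gives a solution in $R/R_{>D}$. We represent it by polynomials and keep, for each $y\in Y$, only the homogeneous component of degree $\deg y$. Since every $g\in G$ is linear and homogeneous of degree at most $D$, the resulting tuple is a witness.
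\end{proof}

\begin{corollary}
For $E$ as in Theorem~\ref{thm:lp}, it is decidable whether a linear homogeneous statement with rational coefficients and $\Sigma=\emptyset$ holds on $E$. The answer does not depend on $E$.
\end{corollary}

\begin{proof}
By the proof above, we only have to look for a rational witness whose components are homogeneous of the prescribed degrees. Each homogeneous component of $(F)$ has an explicit finite spanning set. So the search amounts to solving a finite linear system over $\QQ$.
\end{proof}

\begin{remark}\label{rem:sharp}
Statement \eqref{eq:hilbert} shows that Theorem~\ref{thm:lp} fails for $p=2$. Linearity cannot be omitted either. The equations $y_1^2=y_2^2=0$ and $y_1y_2+y_2y_1=1$ are solvable on $\ell^p\cong\ell^p\oplus\ell^p$, but not by polynomials. Nor can homogeneity simply be omitted. No bounded operators on a nonzero Banach space satisfy $x_1x_2-x_2x_1=1$, see \cite{Wie}, although this relation generates a proper ideal. Rationality enters through Lemma~\ref{lem:functor}, and we do not know whether the theorem holds for arbitrary complex coefficients.
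\end{remark}

To end this section, we show that the failure on Hilbert spaces does not affect the equation $AYB=C$.

\begin{proposition}\label{prop:hilbert}
Consider a homogeneous statement without adjoints, with $\Sigma=\emptyset$ and $G=\{ayb-c\}$, where $a,b,c\in\CC\<X>$ are homogeneous. It holds on $\ell^2$ if and only if it has a witness.
\end{proposition}

\begin{proof}
We may assume that $c\notin(F)$. Let $R$ be the quotient of $\CC\<X>$ by $F$ and all monomials of degree greater than $\deg c$. Fix Euclidean norms on $R$ and on $R/Rb$. Let $H_m$ be $R$ with the norm given by $\|r\|_m^2=m^2\|r+Rb\|^2+\|r\|^2$. Since $Rb$ is a left ideal, each left multiplication is bounded on $H_m$ uniformly in $m$. So $R$ acts on the Hilbert sum of these spaces.

Suppose that $T$ is a bounded solution for this action. Let $T_m$ be its compression to $H_m$, and put $r_m=T_m(b)$. Then $ar_m=c$ and $\|r_m\|_m\le\|T\|\,\|b\|$. Hence the sequence $(r_m)$ has an accumulation point in $Rb$, and so $c\in aRb$. Taking homogeneous components gives a witness.
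\end{proof}

\section{Nuclear Fr\'echet spaces}\label{sec:nuclear}

We prove both parts of Theorem~\ref{thm:nuclear} together. Let $R$ be the quotient of the free algebra by $I$, or by $I_*$ in the case with adjoints. In the latter case, we write $X$ for $X\cup X^*$. In $R$, the identity $ar=0$ implies $br=0$ for all $(a,b)\in\Sigma$. We may assume that $R\ne0$. Our goal is a nuclear Fr\'echet $R$-module $E$ such that every finite system of polynomial equations over $R$ that is solvable in $L(E)$ is solvable in $R$.

Let $R_{\le d}$ be the span of the words of length at most $d$, and write $\deg w$ for the length of a word $w$. Choose a set $B$ of words such that, for every $d$, those of length at most $d$ form a basis of $R_{\le d}$. For $r\in R$, let $|r|$ be the sum of the absolute values of its coefficients with respect to $B$.

With adjoints, we also need an inner product on $R$. By the definition of $I_*$, every nonzero element of $R$ acts nontrivially in some $*$-representation. Since $R_{\le d}$ is finite-dimensional, a finite sum $\varphi_d$ of functionals $r\mapsto\langle r\xi,\xi\rangle$ satisfies $\varphi_d(r^*r)>0$ for all nonzero $r\in R_{\le d}$. For sufficiently small $\epsilon_d>0$, the series $\varphi=\sum_d\epsilon_d\varphi_d$ converges pointwise on $R$. Then $\langle r,s\rangle=\varphi(s^*r)$ is an inner product for which left multiplication is a $*$-representation.

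By finite dimensionality, we can choose constants $1\le c_0\le c_1\le\cdots$ such that
\[
|xr|\le c_m|r|,\qquad|rx|\le c_m|r|,\qquad|br|\le c_m|ar|
\]
for all $r\in R_{\le m}$, $x\in X$ and $(a,b)\in\Sigma$. With adjoints, we also require $c_m^{-1}|r|\le\langle r,r\rangle^{1/2}\le c_m|r|$. We define weights by
\begin{equation}\label{eq:W}
W(0)=2,\qquad W(m+1)=c_mW(m)^{m+2}.
\end{equation}
Let $\widehat R$ be the space of series $u=\sum_{w\in B}u_ww$ for which all the norms
\[
|u|_m=\sum_{w\in B}|u_w|\,W(m+\deg w)
\]
are finite. It contains $R$ as a dense subspace. By \eqref{eq:W}, we have $|xu|_m,|ux|_m\le|u|_{m+2}$ for $u\in R$ and $x\in X$. So $\widehat R$ is an $R$-bimodule, with the same estimates. If $u_{\le d}$ and $u_{>d}$ denote the parts of $u$ on the words of length at most $d$ and greater than $d$, then
\begin{equation}\label{eq:tail}
|u|_m\le\frac{|u|_{m+1}}{W(m)},\qquad|u_{>d}|_m\le\frac{|u|_{m+1}}{W(m+d+1)}.
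\end{equation}

The next lemma uses rapidly decreasing coefficients in the manner of \cite{ES}.

\begin{lemma}\label{lem:kernel}
For $(a,b)\in\Sigma$ and $u\in\widehat R$, the identity $au=0$ implies $bu=0$. With adjoints, the inner product on $R$ extends to a continuous inner product on $\widehat R$.
\end{lemma}

\begin{proof}
Let $\nu(u)=|au|$ and $\nu'(u)=|bu|$. These seminorms are continuous on $\widehat R$, say $\nu\le C|\cdot|_m$. If $\nu(u)=0$, then
\[
\nu'(u_{\le d})\le c_d\,\nu(u_{\le d})=c_d\,\nu(u_{>d})\le\frac{Cc_d|u|_{m+1}}{W(d+1)}.
\]
The right-hand side tends to $0$ as $d\to\infty$, so $\nu'(u)=0$. With adjoints, the norm $\nu(u)=\langle u,u\rangle^{1/2}$ is bounded by $|u|_1$ and extends to a seminorm on $\widehat R$. The same argument with $\nu'(u)=|u|$ shows that the extension is a norm.
\end{proof}

The space $E$ consists of sequences in $\widehat R^2$, whose terms we call blocks. On $\widehat R^2$, we use the norms $|(u,v)|_m=|u|_m+|v|_m$ and the left $R$-linear maps
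\[
\alpha(u,v)=u,\qquad\beta(u,v)=v,\qquad\delta_w(u,v)=uw-v\quad(w\in B),
\]
which we call \emph{tests}. A \emph{pattern} is a sequence $(\pi_l)_{l\ge1}$ with only finitely many nonzero terms such that $\pi_l\in\{0,\alpha,\beta\}\cup\{\delta_w\mid\deg w\le l\}$. We refer to $l$ as the level of $\pi_l$, and note that $|\pi_lz|_m\le|z|_{m+2l}$. There are countably many patterns. We assign a pattern $(\pi_{j,l})_l$ to each $j\ge1$ in such a way that every pattern is used infinitely often.

Let $n_j=3^j$. For a sequence $z=(z_j)_{j\ge1}$ in $\widehat R^2$ and $k\ge0$, we put
\[
[z]_k=\sum_j|z_j|_{n_j+k},\qquad
\|z\|_k=[z]_k+\sum_j\sum_{l=1}^kW(2n_j+l)\,|\pi_{j,l}z_j|_{n_j+k}.
\]
Let $E$ be the space of all $z$ for which all the norms $\|z\|_k$ are finite.

\begin{lemma}\label{lem:space}
The space $E$ is a nuclear Fr\'echet space. Left multiplication gives a homomorphism $R\to L(E)$ under which the assumptions are satisfied. With adjoints, this is a $*$-representation for a continuous inner product on $E$ in which the copies of $\widehat R$ are mutually orthogonal.
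\end{lemma}

\begin{proof}
Let $\Lambda$ be the space of sequences $(u_j)$ in $\widehat R$ with $\sum_j|u_j|_{n_j+k}<\infty$ for all $k$. It is a nuclear Fr\'echet space, because $W(m)\ge2^{2^m}$ implies $\sum_{j,w}1/W(n_j+\deg w)<\infty$. Sending $z$ to $z$ together with the sequences $(W(2n_j+l)\pi_{j,l}z_j)_j$ for $l\ge1$ identifies $E$ with a closed subspace of a countable product of copies of $\Lambda$.

The tests are left $R$-linear, so $\|xz\|_k\le\|z\|_{k+2}$ for $x\in X$. The kernel inclusions hold by Lemma~\ref{lem:kernel}. With adjoints, we take the sum of the inner products of all components. Its norm is bounded by $[z]_0$.
\end{proof}

We record two estimates. If $z$ is supported on the blocks $i>j$, then \eqref{eq:tail} gives
\begin{equation}\label{eq:late}
\|z\|_k\le\|z\|_{k+1}/W(3n_j).
\end{equation}
Now let $z$ be supported on the blocks $i\le j$, and suppose that $z_j=0$ or that $\pi_{j,l}=0$ for all $l\le k$. If $j$ is sufficiently large in terms of $k$, then
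\begin{equation}\label{eq:early}
\|z\|_k\le\bigl(1+kW(2n_{j-1}+k)\bigr)[z]_{3k}\le W(n_j)\,[z]_{3k}.
\end{equation}

The following proposition is the main step. It shows that finitely many operators on $E$ can be replaced by polynomials of bounded degree, with errors that are smaller than every negative power of a bound for their coefficients.

\begin{proposition}\label{prop:symbol}
Let $\mathcal T\subseteq L(E)$ be finite. There are $d\ge1$, an infinite set $J\subseteq\NN$, numbers $\mu_j\to\infty$ and linear maps $\tau_j\colon L(E)\to R_{\le d}$ with the following properties, as $j\to\infty$ in $J$.
\begin{enumerate}
\item $\tau_j(r)=r$ for $r\in R_{\le d}$, and $|\tau_j(T)|=O(\mu_j)$ for $T\in\mathcal T$.
\item If $S,T,ST\in\mathcal T$, then $|\tau_j(ST)-\tau_j(S)\tau_j(T)|=O(\mu_j^{-N})$ for all $N$.
\item With adjoints, if $T,T^*\in\mathcal T$, then $|\tau_j(T^*)-\tau_j(T)^*|=O(\mu_j^{-N})$ for all $N$.
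\end{enumerate}
\end{proposition}

\begin{proof}
Choose an increasing function $\sigma$ with $\sigma(k)\ge k$ and constants $C_k$ such that $\|Tz\|_k\le C_k\|z\|_{\sigma(k)}$ for all $T\in\mathcal T$. Put
\[
k_0=\sigma(0),\qquad d=\sigma(3k_0+1).
\]
Form a pattern by placing the finitely many tests $\alpha$, $\beta$ and $\delta_w$ with $\deg w\le d$ at levels $l_1<l_2<\cdots$ with $l_1>d$ and $l_{i+1}>\sigma(l_i)$. Let $J$ be the set of all $j$ to which this pattern is assigned.

For $j\in J$, we write $n=n_j$ and $\mu=\mu_j=W(n+d)$. Let $\iota\colon\widehat R^2\to E$ be the inclusion of the $j$-th block, and put $T_jy=(T\iota y)_j$. We define
\[
\tau_j(T)=\bigl(\beta T_j(0,1)\bigr)_{\le d}.
\]
We call a sequence of numbers indexed by $J$ \emph{negligible} if it is $O(\mu^{-N})$ for all $N$. By \eqref{eq:W}, the quotients
\[
\mu^K/W(n+d+1)\qquad\text{and}\qquad W(2n+l-1)^K/W(2n+l)
\]
are negligible for fixed $K$ and $l\ge1$. For sequences in $\widehat R$, we write $u\approx u'$ if $|u-u'|_m$ is negligible for every fixed $m$. This holds in particular if $|u-u'|_n$ is negligible. The relation $\approx$ is preserved by multiplication, on either side, with elements $r\in R_{\le d}$ that satisfy $|r|=O(\mu)$.

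\emph{Step 1: the size of $\tau_j(T)$.}
Let $T\in\mathcal T$. The pattern has no tests at levels up to $d$, so $\|\iota(0,1)\|_d=\mu$. Hence
\begin{equation}\label{eq:size}
\|T\iota(0,1)\|_{3k_0+1}=O(\mu).
\end{equation}
This proves (1). Together with \eqref{eq:tail}, it also gives
\begin{equation}\label{eq:head}
\beta T_j(0,1)\approx\tau_j(T).
\end{equation}

\emph{Step 2: the diagonal block.}
Let $\pi$ be a test in the pattern, let $l$ be its level, and fix $y\in R^2$ with $\pi y=0$. There is no test at the levels $l+1,\dots,\sigma(l)$. So only tests at levels below $l$ contribute to $\|\iota y\|_{\sigma(l)}$, and this norm is $O(W(2n+l-1)^2)$. On the other hand,
\[
W(2n+l)\,|\pi T_jy|_n\le\|T\iota y\|_l\le C_l\|\iota y\|_{\sigma(l)}.
\]
Therefore $\pi T_jy\approx0$. For $w\in B$ with $\deg w\le d$, this yields
\[
\alpha T_j(0,w)\approx0,\qquad\beta T_j(w,0)\approx0,\qquad\delta_wT_j(1,w)\approx0.
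\]
It follows that
\[
\beta T_j(0,w)\approx\beta T_j(1,w)\approx\bigl(\alpha T_j(1,w)\bigr)w\approx\bigl(\alpha T_j(1,0)\bigr)w.
\]
Taking $w=1$ and using \eqref{eq:head}, we get $\alpha T_j(1,0)\approx\tau_j(T)$. By linearity,
\begin{equation}\label{eq:diag}
\beta T_j(u,v)\approx\tau_j(T)\,v
\end{equation}
for all sequences $u,v$ in $R_{\le d}$ with $|u|,|v|=O(\mu)$.

\emph{Step 3: the other blocks.}
Let $S,T,ST\in\mathcal T$ and $z=T\iota(0,1)$. The coordinates of $z$ are indexed by a block $i$, one of the two components, and a word $w\in B$. We decompose
\[
z=\iota(u,\tau_j(T))+z'+z''+z''',
\]
where $u=(\alpha z_j)_{\le d}$ and
\begin{itemize}
\item $z'$ contains the coordinates with $i<j$ and $n_i+\deg w\le n+d$,
\item $z''$ contains those with $i\le j$ and $n_i+\deg w>n+d$,
\item $z'''$ contains those with $i>j$.
\end{itemize}
All four terms lie in $E$, since the first three are supported on finitely many blocks. As $k_0\le d$, the estimates \eqref{eq:early}, \eqref{eq:tail} and \eqref{eq:late} give, for large $j$,
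\[
\|z''\|_{k_0}\le\frac{W(n)\,[z]_{3k_0+1}}{W(n+d+1)},\qquad\|z'''\|_{k_0}\le\frac{\|z\|_{k_0+1}}{W(3n)}.
\]
Both bounds are negligible by \eqref{eq:size}. Hence so is $\|S(z''+z''')\|_0$, and $\beta(S(z''+z'''))_j\approx0$.

For $z'$, let $l$ be the level of the test $\beta$ and put $K=\sigma(l)$. By \eqref{eq:early} and \eqref{eq:size},
\[
\|z'\|_K\le W(n)\,W(n+d+3K)\,[z]_0=O(W(2n)^3).
\]
Since $W(2n+l)\,|\beta(Sz')_j|_n\le\|Sz'\|_l\le C_l\|z'\|_K$, we also have $\beta(Sz')_j\approx0$. Now \eqref{eq:head} for $ST$ and \eqref{eq:diag} for $S$ give
\[
\tau_j(ST)\approx\beta(Sz)_j\approx\beta S_j(u,\tau_j(T))\approx\tau_j(S)\tau_j(T).
\]
This proves (2).

\emph{Step 4: adjoints.}
Let $w\in B$ with $\deg w\le d$. By orthogonality of the components, $\langle\beta T_j(0,1),w\rangle=\langle1,\beta(T^*)_j(0,w)\rangle$. By \eqref{eq:diag}, the two sides differ negligibly from $\langle\tau_j(T),w\rangle$ and from $\langle1,\tau_j(T^*)w\rangle=\langle\tau_j(T^*)^*,w\rangle$, respectively. These words $w$ form a basis of the finite-dimensional inner product space $R_{\le d}$, which is closed under the involution. So (3) follows.
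\end{proof}

It remains to turn approximate solutions into exact ones.

\begin{proof}[Proof of Theorem~\ref{thm:nuclear}]
The space $E$ depends only on the assumptions. Suppose that the statement holds on $E$. By Lemma~\ref{lem:space}, there are operators $(T_y)_{y\in Y}$ that solve $G$ when $X$ acts by left multiplication. Let $\mathcal T$ consist of the values of all indeterminates and of all subwords of monomials appearing in $G$. We apply Proposition~\ref{prop:symbol} and put $q_j=(\tau_j(T_y))_{y\in Y}$.

For a tuple $q$ in the finite-dimensional real vector space $(R_{\le d})^Y$, let $g(q)\in R$ be the result of substituting $q$ for $Y$ in $g$, and $q^*$ for $Y^*$ in the case with adjoints. By induction on the length, the value of each monomial of $g$ at $q_j$ differs negligibly from the image under $\tau_j$ of its value in $L(E)$. Since $\tau_j$ is linear, $|g(q_j)|=O(\mu_j^{-N})$ for all $g\in G$ and all $N$.

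Let $\Theta(q)$ be the sum of the squared absolute values of all coefficients of the elements $g(q)$ for $g\in G$. This is a nonnegative real polynomial function of $q$. We have $q_j=O(\mu_j)$ and $\Theta(q_j)=O(\mu_j^{-N})$ for all $N$. By Lemma~\ref{lem:loj}, $\Theta$ has a zero. Any tuple of polynomials that represents this zero is a witness.
\end{proof}

\begin{remark}
Theorem~\ref{thm:nuclear} also covers operators between different spaces, as in the quiver framework of \cite{RRH}. We pass to the direct sum of the spaces and add an indeterminate $e_v$ for each vertex $v$. The assumptions are extended to say that the $e_v$ are orthogonal idempotents with sum $1$, self-adjoint in the case with adjoints, and that $x=e_wxe_v$ for each edge $x$ from $v$ to $w$. The equations $y=e_wye_v$ for the unknowns are added to $G$. A witness can then be taken to consist of linear combinations of paths with the correct sources and targets.
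\end{remark}

\end{document}
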